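# UNBIASED CERTIFICATION OF BINARY-SCORE LEADERBOARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ranking certificate rarely issues a wrong order, yet nearly every order it does issue can be wrong. We ask what it costs to guarantee that, given that an order is issued and given the rest of that order, the direction between two neighbours is right at least half the time. Consider $M$ models scored correct or incorrect on shared i.i.d. items, and an error level $\delta\le 0.1$. For every item law with distinct accuracies, we determine within a factor $O(\log M\,\log(M/\delta))$ how many items such a certificate needs to issue the true order with probability $1-\delta$. The answer is the largest value of $|A|/J(A)$ over sets $A$ of disjoint pairs of models, where $J(A)$ is the divergence to the nearest law that ties or reverses all of them. One randomised polynomial-time certificate attains the upper bound without knowing the law. On evenly spaced leaderboards the requirement is logarithmic in $M$ for independent scores, but it can be linear in $M$ when two groups of models are good at different items.

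## 1 INTRODUCTION

A certified leaderboard is read only when the certificate is issued. Its error guarantee, however, averages over all runs, including those that issue nothing.

Anonymous (2026) certifies a complete order when every pair of models passes McNemar's test at level $\delta/(M-1)$. An appendix of that paper reports a near-tie on which the certificate was issued in 63 of 2,000 runs and was wrong in 30 of them. Near a single tie, a coin flip is the best one can guarantee. Can a certificate at least promise never to be worse than a coin flip about the neighbours it prints, and how many items does that promise need?

**What this paper does.** We call a certificate that keeps this promise *unbiased*. The McNemar certificate is not unbiased: with four models, the fraction of its issued orders that are wrong can be arbitrarily close to one (Proposition 1).

The item requirement of an ordinary certificate is governed, up to a logarithm, by the divergence needed to tie one pair. An unbiased certificate must also rule out laws that tie many disjoint pairs at once, and it needs about one bit of evidence for each such pair (Theorem 2). In terms of second moments, the largest diagonal entry of a matrix is replaced by its largest eigenvalue, and the largest inverse gap by the sum of the inverse gaps (Lemma 3).

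Up to two logarithms, this is the only obstruction (Theorem 6). Our certificate proposes an order, occasionally perturbs it, and audits it on a deliberately tilted subsample. The tilt makes the probability of issuing each order a decreasing function of one linear form in the true accuracies. This gives exact unbiasedness under any dependence between models (Theorem 5).

**Contributions.** All results concern a fixed set of models and shared i.i.d. items. The item bounds assume distinct accuracies and $\delta\le0.1$.

- An instance-specific lower bound for every unbiased certificate (§3).
- One certificate that is valid and unbiased at every sample size and meets that bound within $O(\log M\log(M/\delta))$ on every leaderboard (§4).
- Examples where unbiasedness costs a constant factor and where it costs a factor of order at least $M/\log M$, for fixed $\delta$ (§5).

The constants in the upper bound are large, and we make no claim of competitiveness at current benchmark sizes.

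## 2 What an unbiased certificate is

### 2.1 Items, gaps and validity

One item yields a score vector $Y\in\{0,1\}^M$ with law $P$, where $M\ge2$. Model $j$ has accuracy $\theta_j=\mathbb E Y_j$. For a pair $e=(j,k)$ write

$$D_e=Y_j-Y_k,\qquad \Delta_e=\mathbb E D_e,\qquad s_e=\mathbb E D_e^2 .$$

A *certificate* is a possibly randomised function of $n$ independent items that issues a complete order or nothing. This includes procedures that stop before item $n$. Let $w_P(\pi)$ be the probability that it issues the order $\pi$. This is a polynomial in $P$, and so is continuous.

The certificate is *valid* if, under every law, the probability of issuing an order that places some model above a strictly better one is at most $\delta$. Throughout, $0<\delta\le0.1$ and logarithms are natural.

### 2.2 The guarantee

**Definition.** A certificate is *unbiased* if the following holds under every law $P$. Whenever $\pi$ places $j$ directly above $k$, and $\pi'$ is $\pi$ with these two exchanged,

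$$\theta_k\ge\theta_j\quad\Longrightarrow\quad w_P(\pi')\ge w_P(\pi). \tag{1}$$

Thus a reader who sees an issued order with two neighbours covered up knows that they are printed correctly with probability at least one half. Repeated exchanges show that the true order is a most likely one.

The constant one half cannot be raised. A certificate that ever issues an order does so with positive probability under the uniform law on $\{0,1\}^M$, where all models tie. One direction of a neighbouring pair then has conditional probability at least one half, and an arbitrarily small change of the law makes that direction wrong.

### 2.3 A valid certificate that is almost always wrong when issued

**Proposition 1.** *Let $M=4$, and issue the order of the sample means when all six one-sided exact McNemar $p$-values are at most $\delta/3$. For every sufficiently large $n$ and every $\varepsilon>0$, there is a law under which an order is issued with probability at least $\delta/2$ and is wrong with conditional probability at least $1-\varepsilon$.*

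*Proof.* Let $P_0$ give the score vectors $1100$, $1010$ and $0101$ probabilities $\frac12,\frac14,\frac14$. The four comparisons between $\{1,2\}$ and $\{3,4\}$ have gap $\frac12$ and pass with probability tending to one. The pairs $(1,2)$ and $(3,4)$ are tied and have the same difference on every item. By the central limit theorem they pass together with probability tending to $2\delta/3$.

Fix $n$ large enough that the probability of issue exceeds $\delta/2$, and mix in the vector $1001$ with a small weight $t$. The true order becomes $1,2,4,3$. It can be issued only if $1001$ is drawn, which has probability at most $nt$. Let $t\to0$. □

At $P_0$, an unbiased certificate must issue $1,2,4,3$ as often as $1,2,3,4$, although the sample means never fall strictly in the former order. So it cannot simply decide whether to release the sorted order.

## 3 How many items the guarantee needs

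In this section $P$ has distinct accuracies. We label the models so that $\theta_1>\dots>\theta_M$ and write pairs as $(j,k)$ with $j<k$.

### 3.1 Tying several pairs at once

A *matching* is a nonempty set $A$ of pairs, no two of which share a model. Define

$$J(A)=\inf\{\mathrm{KL}(P\,\|\,Q):\ \mathbb E_Q D_e\le0\text{ for all }e\in A\},\qquad T(P)=\max_A\frac{|A|}{J(A)}. \tag{2}$$

For one pair, $J$ is the divergence to the nearest alternative in Anonymous (2026, §3.1). When comparisons are correlated, one small change of the law can reverse many of them, and $J(A)$ need not grow with $|A|$.

### 3.2 The lower bound

**Theorem 2 (Items needed).** *If an unbiased certificate issues the true order under $P$ with probability at least $0.9$, then $n\ge T(P)/4$. This holds even if the certificate was designed for $P$.*

*Proof.* Let $\sigma=(1,\dots,M)$. Fix a matching $A$ and a law $Q$ admissible in (2). Write $j\succ k$ when $j<k$ and $j$ is strictly more accurate than $k$ under $Q$. This is a partial order.

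We first count the complete orders that extend it. A chain contains at most one model from each pair of $A$, so the longest chain has $h\le M-|A|$ models. Assign to each model the size of the longest chain in which it is lowest. This splits the models into $h$ levels, of sizes $m_1,\dots,m_h$. Listing the levels in turn, with any order inside each level, extends $\succ$. The number of extensions is therefore at least

$$\prod_i m_i!\ \ge\ 2^{M-h}\ \ge\ 2^{|A|}.$$

Bubble sort leads from $\sigma$ to any extension $\pi$ by exchanging neighbours, and it exchanges only pairs on which $\sigma$ and $\pi$ disagree, once each. For such a pair $j<k$ we do not have $j\succ k$. Hence each exchange promotes a model that is at least as accurate under $Q$. By (1), $w_Q(\pi)\ge w_Q(\sigma)$ for every extension, and so $w_Q(\sigma)\le2^{-|A|}$.

Apply the data-processing inequality to the event that $\sigma$ is issued. A binary variable with mean at least $0.9$ has entropy below $0.33$, so

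$$n\,\mathrm{KL}(P\|Q)\ \ge\ 0.9\,|A|\log2-0.33\ \ge\ |A|/4 .$$

Take the infimum over $Q$ and the maximum over $A$. □

### 3.3 The bound in terms of second moments

Put $X_e=D_e/\Delta_e$, which has mean one, and define

$$\Lambda=\max_A\ \lambda_{\max}\big((\mathbb E X_eX_f)_{e,f\in A}\big),\qquad H=\sum_{j=1}^{M-1}\frac1{\Delta_{(j,j+1)}} . \tag{3}$$

**Lemma 3.** $\ T(P)/4\ \le\ \Lambda+H\ \le\ 34\,T(P)\log(2M)$.

Appendix A gives the proof. The diagonal entries in (3) are $s_e/\Delta_e^2$. The McNemar certificate succeeds with $O(\log(M/\delta))$ times the largest of these entries (Appendix C), so its cost has a bound that ignores the correlation between comparisons. The cost of an unbiased certificate depends on that correlation.

## 4 A certificate that nearly meets the bound

We start from the proposal–validation scheme of Anonymous (2026, §4.5), in which part of the sample proposes an order, and we replace its validation step. In this section models are labelled by their *proposed* rank and $\sigma=(1,\dots,M)$ is the proposal. A gap $\Delta_{(j,k)}$ with $j<k$ may therefore be negative. Let $I(\pi)$ be the set of pairs on which $\pi$ disagrees with $\sigma$.

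### 4.1 Perturbing the proposal

We need penalties on pairs that make all orders other than $\sigma$ jointly unlikely, while keeping the total penalty at each model logarithmic. Put

$$\eta=\frac{\delta}{M^2},\qquad c=1-\eta,\qquad L=\log\frac{M^4}{\delta},\qquad \kappa(r)=\log\frac{r+c}{r-c}.$$

For $e=(j,k)$ write $\kappa_e=\kappa(k-j)$, and let $\kappa_\pi=\sum_{e\in I(\pi)}\kappa_e$. The normalisation in the next lemma is the rational form of an identity of Macdonald (1972).

**Lemma 4.** *The formula*

$$\mu(\pi)=\frac1{M!}\prod_{j\text{ above }k\text{ in }\pi}\Big(1+\frac{c}{k-j}\Big)$$

*defines a probability distribution on orders that can be sampled in polynomial time. Moreover,*

$$\mu(\pi)=\mu(\sigma)e^{-\kappa_\pi},\qquad \mu(\sigma)\ge1-\frac\delta4,\qquad \sum_{r=1}^{M-1}\kappa(r)\le L. \tag{4}$$

*Proof.* For a set $S$ of labels and $j\in S$, put $a_j=\prod_{k\in S\setminus\{j\}}(1+c/(k-j))$. It is positive because $0<c<1$. Partial fractions give

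$$\prod_{k\in S}\Big(1+\frac c{k-z}\Big)=1+\sum_{j\in S}\frac{c\,a_j}{j-z}.$$

Comparing coefficients of $1/z$ at infinity gives $\sum_ja_j=|S|$. Choose the top model with probability $a_j/|S|$, remove it, and repeat. The resulting order has law $\mu$.

A pair at distance $r$ contributes $(r+c)/r$ when it agrees with $\sigma$ and $(r-c)/r$ otherwise. This gives the first claim in (4). Since $\prod_{j<k}(1+1/(k-j))=M!$,

$$\mu(\sigma)=\prod_{j<k}\Big(1-\frac{\eta}{k-j+1}\Big)\ge1-\binom M2\frac\eta2\ge1-\frac\delta4 .$$

Finally, $\kappa(1)\le\log(2/\eta)$ and $\sum_{r=2}^{M-1}\kappa(r)\le\sum_{r=2}^{M-1}\log\frac{r+1}{r-1}=\log\binom M2$. □

### 4.2 The procedure

Split the sample into two parts of $N=\lfloor n/2\rfloor$ items. If $N=0$, issue nothing.

1. **Propose.** Order the models by their means on the first part, and let $\hat\Delta_e$ be the empirical gaps. Stop without issuing if two means tie. Otherwise put
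$$\rho_e=\frac{12\,\kappa_e}{N\hat\Delta_e},$$
and stop without issuing if $\sum_e\rho_e>\frac12$.

2. **Perturb.** Draw $\pi$ from $\mu$. For each item $i$ of the second part, put $g_{\pi,i}=\sum_{e\in I(\pi)}\rho_eD_{e,i}$. This lies in $[-\frac12,\frac12]$.

3. **Subsample.** Place each item $i$ of the second part in an audit set $B$ independently, with probability $(1+g_{\pi,i})/2$.

4. **Audit.** Let $z_i$ be the vector with entries $\rho_eD_{e,i}/\sqrt{\kappa_e}$, indexed by all pairs. Stop without issuing unless
$$\rho_e\sum_{i\in B}D_{e,i}\ge2\kappa_e\ \text{ for every pair }e,\qquad \lambda_{\max}\Big(\sum_{i\in B}z_iz_i^{\top}\Big)\le1. \tag{5}$$

5. **Issue.** Output $\pi$ with probability $e^{\kappa_\pi}/W_\pi$, where $W_\pi=\prod_{i\in B}(1+g_{\pi,i})$.

The procedure takes polynomially many arithmetic operations in $M$ and $n$. Usually $\pi=\sigma$. The audit set is then a fair random subsample, and the proposal is issued exactly when (5) holds.

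Step 5 is well defined. We have $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. Also $g_{\pi,i}=\langle u,z_i\rangle$ for the vector $u_e=\sqrt{\kappa_e}\,\mathbf 1\{e\in I(\pi)\}$, whose squared norm is $\kappa_\pi$. So (5) implies, for *every* order $\pi$,

$$\log W_\pi\ \ge\ \sum_{i\in B}g_{\pi,i}-\sum_{i\in B}g_{\pi,i}^2\ \ge\ 2\kappa_\pi-\kappa_\pi=\kappa_\pi. \tag{6}$$

### 4.3 Why it is exactly unbiased

**Theorem 5 (Guarantees).** *The procedure is valid and unbiased for every $n$ and every item law.*

*Proof.* It suffices to prove both properties conditionally on the first part. If step 1 stops, there is nothing to prove. Otherwise $\sigma$ and the $\rho_e$ are fixed.

*Unbiasedness.* Let $G_B$ be the indicator of (5). It depends only on the items in $B$, and not on $\pi$. Given the second part, the probability of drawing $\pi$, choosing $B$ and issuing is

$$\mu(\pi)\prod_{i\in B}\frac{1+g_{\pi,i}}2\prod_{i\notin B}\frac{1-g_{\pi,i}}2\cdot G_B\,\frac{e^{\kappa_\pi}}{W_\pi}
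=\mu(\sigma)\,2^{-N}G_B\prod_{i\notin B}(1-g_{\pi,i}).$$

For each fixed $B$, the items inside and outside $B$ are independent. Taking expectations and summing over $B$, the probability of issuing $\pi$ is

$$\mu(\sigma)\,2^{-N}\sum_B\mathbb E[G_B]\,(1-\gamma_\pi)^{N-|B|},\qquad \gamma_\pi=\sum_{e\in I(\pi)}\rho_e\Delta_e\in[-\tfrac12,\tfrac12]. \tag{7}$$

This depends on $\pi$ only through $\gamma_\pi$, and it is non-increasing in $\gamma_\pi$.

Exchanging two neighbours adds one pair $e$ to $I(\pi)$ or removes one. Suppose the exchange promotes a model that is at least as accurate. Then $\Delta_e\le0$ if $e$ is added, and $\Delta_e\ge0$ if it is removed. In both cases $\gamma_\pi$ does not increase, which proves (1).

*Validity.* Step 2 draws an order other than $\sigma$ with probability at most $\delta/4$. Suppose it draws $\sigma$ and that $\sigma$ is wrong. Then some $e=(j,j+1)$ has $\Delta_e<0$. Let $\pi_e$ be $\sigma$ with this pair exchanged. Since $\sigma$ was drawn, the audit set is a fair subsample, and

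$$\mathbb E W_{\pi_e}=(1+\rho_e\Delta_e/2)^N\le1 .$$

By (6), passing the audit forces $W_{\pi_e}\ge e^{\kappa(1)}\ge1/\eta$. Markov's inequality bounds that probability by $\eta\le\delta/4$. □

The dependence between models enters (7) only through the coefficients $\mathbb E[G_B]$, which all orders share.

### 4.4 How many items it uses

**Theorem 6 (Items sufficient).** *Let $P$ have distinct accuracies. The procedure issues the true order with probability at least $1-\delta$ whenever*

$$\lfloor n/2\rfloor\ \ge\ 10^4\,(\Lambda+H)\log\frac{M^4}{\delta}.$$

*In particular, $n\ge C\,T(P)\log(2M)\log(M/\delta)$ suffices, for a universal constant $C$.*

Appendix B proves the first statement, and the second follows from Lemma 3. Together with Theorem 2, this determines the item requirement of every such leaderboard up to the two logarithms.

## 5 What this costs on three leaderboards

Let $M$ be even, and let every adjacent gap equal $\Delta\le1/(2M)$. We compare three item laws.

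- **Independent.** The models' scores are independent, with accuracies in $[\frac14,\frac34]$.
- **Nested.** Each model solves every item that the next model solves.
- **Two skills.** Each item has a type $\xi\in\{-1,1\}$ with mean $2\Delta$. Given $\xi$, the scores are independent. Models $2r-1$ and $2r$ succeed with probabilities $c_r+\xi/4$ and $c_r-\xi/4$, where $c_r=\frac34-2(r-1)\Delta$.

**Corollary 7.** *The following numbers of items are necessary or sufficient for issuing the true order with probability $1-\delta$.*

| Item law | McNemar, sufficient | Unbiased, necessary | Unbiased, sufficient |
|---|---|---|---|
| Independent | $O(L/\Delta^2)$ | $\Omega(\log M/\Delta^2)$ | $O(L/\Delta^2)$ |
| Nested | $O(L/\Delta)$ | $M/(8\Delta)$ | $O(LM/\Delta)$ |
| Two skills | $O(L/\Delta^2)$ | $M/(32\Delta^2)$ | $O(LM/\Delta^2)$ |

*The lower bound in the first row is for a certificate that must succeed under every labelling of the models. The upper bounds in the last row hold for every law whose adjacent gaps are at least $\Delta$.*

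In the first row $T(P)=O(1/\Delta^2)$, so a factor $\log M$ in Theorem 6 is unavoidable. In the last row, a small change in the mix of item types ties $M/2$ pairs at once. The resulting linear cost survives two natural weakenings of the guarantee.

**Proposition 8 (Weaker guarantees).** *Let $0<p\le\frac12$. Suppose that under every law with distinct accuracies, given issue and the rest of the order, two neighbours are printed correctly with probability at least $p$. If the certificate issues the true order on the two-skill leaderboard with probability at least $0.9$, then*

$$4n\Delta^2\ \ge\ 0.45\,M\log\frac1{1-p}-0.33 .$$

*The bound with $p=\frac12$ also holds if we assume instead only that, under every law with distinct accuracies, the true order is a most likely one.*

Appendix C proves both statements.

## 6 Related work

**Certified rankings.** The setting, the single-pair alternative and the use of a proposal sample come from Anonymous (2026), who also points out the difference between conditional and unconditional error. Khosravi & Huo (2026) give anytime-valid confidence sets for ranks. Rank verification (Hung & Fithian, 2019; Sood, 2025) controls false claims conditionally on which models came out on top. These guarantees do not condition on the claim being issued.

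**Sign errors and unbiasedness.** The chance that a significant comparison has the wrong sign is the Type S error rate of Gelman & Tuerlinckx (2000). Requiring the correct decision to be the most likely one is unbiasedness in the sense of Lehmann (1951). For a distribution on orders, property (1) is called strong unimodality (Critchlow et al., 1991).

**Independent samples.** Such monotonicity is classical for independent samples with monotone likelihood ratio (Eaton, 1967; Hollander et al., 1977). Scoring every model on its own items therefore gives an unbiased certificate with $O(LM/\Delta^2)$ items in total when gaps are at least $\Delta$. That is the best earlier bound we know. Theorem 6 matches it in the worst case and improves it by a factor $M$ for independent scores and $1/\Delta$ for nested ones. We know of no earlier lower bound specific to unbiased ranking on shared items.

**Techniques.** Theorem 2 combines change of measure with a counting step like the packing arguments of differential privacy (Hardt & Talwar, 2010). The products $W_\pi$ are betting scores (Waudby-Smith & Ramdas, 2024). The law $\mu$ is a paired-comparison model of the kind studied by Mallows (1957). What is new here is the tilted audit that yields (7), and the proof that matchings account for the whole cost up to logarithms.

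## 7 Conclusion

A certificate can guarantee, under any dependence between models, that the neighbours it prints are right at least half the time. For distinct accuracies and $\delta\le0.1$, the number of items this takes is at least $T(P)/4$ and at most $O(T(P)\log M\log(M/\delta))$. We have not determined whether both logarithms are needed. Nor have we priced the stronger requirement that (1) hold for exchanges of non-neighbours.

## A PROOF OF LEMMA 3

Write $T=T(P)$.

**The left inequality.** Fix a matching $A$ and put $g=\sum_{e\in A}X_e/(2(\Lambda+H))$. The pairs $(j,k)\in A$ have distinct first members and satisfy $\Delta_{(j,k)}\ge\Delta_{(j,j+1)}$. Hence $\sum_{e\in A}1/\Delta_e\le H$ and $|g|\le\frac12$. Every $Q$ admissible in (2) has $\mathbb E_Q(1+g)\le1$. The variational formula for relative entropy gives

$$\mathrm{KL}(P\|Q)\ge\mathbb E\log(1+g)\ge\mathbb Eg-\mathbb Eg^2\ge\frac{|A|}{2(\Lambda+H)}-\frac{\Lambda|A|}{4(\Lambda+H)^2}\ge\frac{|A|}{4(\Lambda+H)} .$$

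So $T\le4(\Lambda+H)$.

**The gaps.** Suppose $k$ disjoint pairs have gaps at most $\varepsilon$. Choose a score vector $y$ with $D_e(y)=-1$ on all of them, and let $\delta_y$ be the point mass at $y$. The law $Q=(P+\varepsilon\delta_y)/(1+\varepsilon)$ ties or reverses each of these pairs, and $\mathrm{KL}(P\|Q)\le\log(1+\varepsilon)\le\varepsilon$. Hence

$$\text{the $k$-th smallest gap in any matching is at least }k/T. \tag{8}$$

The adjacent pairs form at most two matchings, and $\sum_{k\le M/2}1/k\le\log(2M)$. Therefore $H\le2T\log(2M)$.

**The eigenvalue.** Fix a matching $A$ and a function $f$ of the score vector with $\mathbb Ef^2\le1$. Put $h_e=\mathbb E[fX_e]$. We claim that if $k$ pairs of $A$ have $h_e\ge a>0$, then $a^2\le16T/k$.

Suppose instead that $a^2>16T/k$. Discard from these $k$ pairs the $\lceil k/2\rceil-1$ with the smallest gaps. The remaining set $A'$ has at least $k/2$ pairs, and by (8) each satisfies $1/\Delta_e\le2T/k<a^2/8$.

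Let $f_0=f\,\mathbf 1\{|f|\le a/4\}$. Then $\mathbb E|f-f_0|\le4/a$, so for $e\in A'$,

$$\mathbb E[f_0X_e]\ \ge\ a-\frac{4}{a\Delta_e}\ \ge\ \frac a2 .$$

Put $v=2f_0/a$, so that $|v|\le\frac12$, and let $Q$ have density $(1-v)/(1-\mathbb Ev)$ with respect to $P$. For $e\in A'$ we have $\mathbb E[(1-v)X_e]\le0$, so $Q$ ties or reverses $e$. Its divergence is

$$\mathrm{KL}(P\|Q)=\log(1-\mathbb Ev)-\mathbb E\log(1-v)\le\mathbb Ev^2\le\frac4{a^2}<\frac{k}{4T}.$$

Then $|A'|/J(A')>2T$, which contradicts (2). This proves the claim.

Applying the claim to $f$ and to $-f$ gives $\sum_{e\in A}h_e^2\le32T\log(2M)$. By duality, the supremum of this sum over $f$ is the largest eigenvalue of $(\mathbb EX_eX_{e'})_{e,e'\in A}$. Thus $\Lambda\le32T\log(2M)$. □

## B PROOF OF THEOREM 6

**Two tail bounds.** Let $V\in\{-1,0,1\}$ have mean $m>0$ and second moment $v$, so that $m\le v$. For the average $\bar V$ of $N$ independent copies, Bernstein's inequality bounds each of the probabilities of $\bar V\le m/2$ and $\bar V\ge3m/2$ by

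$$\exp\Big(-\frac{Nm^2}{8v+8m/3}\Big)\le\exp\Big(-\frac{Nm^2}{11v}\Big). \tag{9}$$

We also use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. If $z_1,\dots,z_N\in\mathbb R^d$ are independent, $\|z_i\|^2\le R$, and $\nu=\lambda_{\max}(\sum_i\mathbb Ez_iz_i^\top)\le1$, then

$$\Pr\Big\{\lambda_{\max}\Big(\sum_iz_iz_i^\top\Big)\ge1\Big\}\le d\,(e\nu)^{1/R}. \tag{10}$$

Assume $N\ge10^4L(\Lambda+H)$, and recall that $s_e/\Delta_e^2\le\Lambda$ for every pair.

**The proposal.** Apply (9) to the pairs adjacent in the true order. Except with probability $2Me^{-L}$, each has an empirical gap between $\frac12$ and $\frac32$ times its true gap. By summation the same then holds for all pairs. Condition on such a first part. The proposal is the true order, and

$$\rho_e=b_e\frac{\kappa_e}{\Delta_e}\qquad\text{with}\qquad\frac8N\le b_e\le\frac{24}N .$$

Since $\Delta_{(j,k)}\ge\Delta_{(j,j+1)}$, (4) gives $\sum_e\kappa_e/\Delta_e\le LH$. Hence $\sum_e\rho_e\le24LH/N\le\frac12$, and step 1 does not stop.

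Except with probability $\delta/4$, step 2 draws $\sigma$. Condition on this too. It remains to check (5) for a fair subsample $B$.

**The first audit condition.** Apply (9) to $\mathbf 1\{i\in B\}D_{e,i}$, which has mean $\Delta_e/2$ and second moment $s_e/2$. Except with probability $Me^{-L}$, every adjacent pair has $\sum_{i\in B}D_{e,i}\ge N\Delta_e/4$. By summation this holds for all pairs, and then $\rho_e\sum_{i\in B}D_{e,i}\ge2\kappa_e$.

**The second audit condition.** The pairs at distance $r$ form disjoint paths, so they split into at most two matchings. This partitions all pairs into matchings $A$ on each of which $\kappa_e$ has a constant value $\kappa_A$. By (4), $\sum_A\kappa_A\le2L$.

The entries of $z_i$ are $b_e\sqrt{\kappa_e}X_{e,i}$. For a unit vector $u$, let $u_A$ be its restriction to $A$. Minkowski's inequality, definition (3) and Cauchy–Schwarz give

$$\big(\mathbb E\langle u,z_i\rangle^2\big)^{1/2}\le\frac{24}{N}\sum_A\sqrt{\kappa_A\Lambda}\,\|u_A\|\le\frac{24}N\sqrt{2L\Lambda}.$$

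So $\nu\le1152L\Lambda/N\le e^{-2}$. Also

$$\|z_i\|^2\le\Big(\max_e\frac{\rho_e}{\kappa_e}\Big)\sum_e\rho_e\le\frac{12H}N\le\frac1L .$$

By (10), except with probability $\binom M2e^{-L}$, the sum of $z_iz_i^\top$ over all $N$ items has largest eigenvalue at most one. The same is then true of the sum over $B$.

Since $e^{-L}=\delta/M^4$ and $M\ge2$, the four failure probabilities add to at most $\delta\big(3M^{-3}+\frac12M^{-2}+\frac14\big)<\delta$. □

## C PROOFS FOR SECTION 5

**The McNemar certificate.** Apply (9) to $D_e$ and to $|D_e|$. Except with probability $2\exp(-n\Delta_e^2/(11s_e))$, pair $e$ has a lead of at least $n\Delta_e/2$ on at most $3ns_e/2$ discordant items. Hoeffding's inequality then bounds its $p$-value by $\exp(-n\Delta_e^2/(12s_e))$. A union bound shows that $O(L\max_es_e/\Delta_e^2)$ items suffice. Always $s_e\le1$, and $s_e=\Delta_e$ for nested scores.

**Upper bounds in Corollary 7.** In all three cases $H\le M/\Delta\le1/\Delta^2$. For independent scores the $X_e$ in a matching are independent with mean one, so $\Lambda\le\Delta^{-2}+M$. Bounding the eigenvalue by the trace gives $\Lambda\le M/\Delta$ for nested scores, and $\Lambda\le M/\Delta^2$ whenever all gaps are at least $\Delta$. Apply Theorem 6.

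**Lower bounds in Corollary 7.** For nested scores, (8) applied to the pairs $(2r-1,2r)$ gives $T\ge M/(2\Delta)$. For two skills, let $Q$ be the same law with $\xi$ of mean zero. It ties all $M/2$ of these pairs. By data processing and $\mathrm{KL}\le\chi^2$, we have $\mathrm{KL}(P\|Q)\le4\Delta^2$, so $T\ge M/(8\Delta^2)$. Apply Theorem 2 in both cases.

For independent scores, consider $P$ together with the $M-1$ laws obtained by exchanging the accuracies of two neighbours. These $M$ laws have distinct true orders. Each has divergence at most $2\Delta^2/(3/16)\le11\Delta^2$ from $P$. Fano's inequality gives $11n\Delta^2\ge0.9\log M-0.33$.

**Proof of Proposition 8.** Let $Q$ be the tied two-skill law above, and let $\sigma$ be the true order under $P$. For $S\subseteq\{1,\dots,M/2\}$, let $\sigma_S$ exchange the pairs $(2r-1,2r)$ with $r\in S$. Mixing $Q$ with a small amount of a law whose strict true order is $\sigma_S$ gives a law with that same strict order. By continuity, each hypothesis therefore holds at $Q$ with any $\sigma_S$ in the role of the true order.

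The first hypothesis gives $w_Q(\sigma_S)\ge(p/(1-p))^{|S|}w_Q(\sigma)$. Summing over $S$ yields $w_Q(\sigma)\le(1-p)^{M/2}$. The second hypothesis makes all the $w_Q(\sigma_S)$ equal, which yields the same bound with $p=\frac12$. As in Theorem 2, data processing now gives

$$4n\Delta^2\ \ge\ n\,\mathrm{KL}(P\|Q)\ \ge\ 0.9\cdot\frac M2\log\frac1{1-p}-0.33 .\qquad\square$$
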